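\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{booktabs}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{tikz}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{ithm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}[lem]{Definition}
\newtheorem{ex}[lem]{Example}
\newtheorem{obs}[lem]{Observation}
\newtheorem{question}[lem]{Question}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\mrank}{mRank}

\title{Using four lines at a time to show that monotone rank two is $\exists\R$-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The monotone rank of a matrix is the least rank obtainable by changing its entries without changing their order inside any column.
Lienkaemper showed that recognizing matrices of monotone rank two is complete for the existential theory of the reals.
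Her argument rests on the hardness of realizing simple allowable sequences, which Hoffmann and Merckx obtained by adapting the proof of Mn\"ev's universality theorem.
We give a short reduction directly from systems of strict polynomial inequalities.
Columns become points on the real line, rows become affine functions, and variables become distances between columns.
Four rows then suffice to compare two distances, and four rows suffice to compare two products of distances.
As in the original proof, the hard matrices have distinct entries in each column.
No universality theorem or other geometric hardness result is used.
\end{abstract}

\maketitle

\section{Introduction}

A measuring device often reports an unknown monotone function of the quantity of interest.
Data of low rank can then appear to have high rank, and only the order of the measurements can be trusted \cite{giusti,lienkaemper}.

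\begin{ex}\label{ex:cube}
Evaluating the functions $3x-3$, $2$, and $7-3x$ at $x=1,2,3$ gives the rank two matrix $B$ below. Cubing its entries gives a matrix $A$ of rank three:
\[
B=\begin{pmatrix}0&3&6\\2&2&2\\4&1&-2\end{pmatrix},\qquad
A=\begin{pmatrix}0&27&216\\8&8&8\\64&1&-8\end{pmatrix}.
\]
The columns of $A$ still record the order in which three lines meet three vertical lines.
\end{ex}

\begin{defn}
For a real matrix $A$, the \emph{monotone rank} $\mrank(A)$ is the minimum rank of a matrix $B$ for which there are strictly monotone functions $\varphi_j$, one for each column, with $A_{ij}=\varphi_j(B_{ij})$.
We call $A$ \emph{generic} if no column contains a repeated entry.
\end{defn}

\textbf{Why is it hard to tell whether a matrix has monotone rank two?}
Lienkaemper, who credits the definition to Egger, Itskov, Wu, and Yarosh, proved that this problem is complete for $\exists\R$, the complexity class of the existential theory of the reals (\cite[Theorem 4]{lienkaemper}; see also \cite[Proposition 7.5]{thesis}).
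She writes the permutations of a simple allowable sequence as the columns of a matrix, and then applies the theorem of Hoffmann and Merckx that realizability of these sequences is $\exists\R$-complete \cite[Theorem 6]{hm}.

Nearly all of the work lies in that theorem, whose proof adapts Shor's version \cite{shor} of Mn\"ev's universality theorem \cite{mnev} in three stages.
First, a polynomial system is put in Shor's normal form, in which the order of the values of all variables is known in advance.
Second, von Staudt's constructions for sums and products are placed so that the order of all slopes in the configuration can be predicted.
Third, degeneracies are removed by replacing points with clusters of points along a construction sequence.

In this paper we give a direct proof, which needs no ordering of the values of the variables, no ordering of all slopes, and no construction sequence.

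\begin{ithm}\label{ithm:main}
Deciding whether a rational matrix has monotone rank two is $\exists\R$-complete, and in particular NP-hard. This remains true for generic integer matrices.
\end{ithm}

The main idea is to store each variable as the \emph{length} of its own interval on the real line.
Disjoint intervals can be laid out in a fixed order whatever their lengths are, and lengths are added by putting intervals side by side.
We impose only strict inequalities between lengths, so the matrices are generic from the start.

The only outside result we use is the algebraic fact that solving strict polynomial inequalities is $\exists\R$-complete \cite{ss,matousek}.
It serves only to make the matrices generic: when ties are allowed, the same reduction can start from polynomial equations (Section \ref{sec:ties}).

Several ingredients have earlier sources.
Doing arithmetic with lines goes back to von Staudt \cite{staudt}, and the identities behind our two four-line configurations are special cases of Desargues' involution theorem.
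Hoffmann and Merckx \cite{hm} already let widely separated gadgets communicate through shared directions.
Richter-Gebert \cite{rg} avoids ordering the variables in Mn\"ev's theorem by using separate projective scales; see also \cite{matousek}.
Bounding subtraction-free expressions from one side by new variables is a familiar device in geometric programming \cite{dp}.
Our contribution is the reduction through interval lengths and the explicit matrices that carry it out.

The paper has three steps.
In Section \ref{sec:geometry}, we describe monotone rank two in terms of lines and show how to impose many conditions at once.
In Section \ref{sec:blocks}, we give the four-row matrices that compare lengths and products.
In Section \ref{sec:complexity}, we assemble them to prove Theorem \ref{ithm:main}.
Section \ref{sec:conclusion} closes with a question.

\section{Column orders and the geometry of monotone rank two}\label{sec:geometry}

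Two matrices $A,B$ of the same size have the \emph{same column orders} if
\[\sign(A_{ij}-A_{kj})=\sign(B_{ij}-B_{kj})\quad\text{for all } i,k,j.\]

\begin{obs}\label{obs:orders}
The monotone rank of $A$ is the least rank of a matrix with the same column orders as $A$.
\end{obs}

Indeed, negating columns of $B$ makes every $\varphi_j$ increasing without changing the rank. Conversely, if $A$ and $B$ have the same column orders, piecewise linear interpolation supplies the $\varphi_j$.
For generic $A$ this argument also applies to weakly monotone functions, so our hardness result holds under either meaning of ``monotone''.

Example \ref{ex:cube} suggests viewing rows as lines. It is convenient to let one column record their slopes.
By a \emph{line} we mean an affine function $f\colon\R\to\R$, and we write $f(\infty)$ for its slope.

\begin{defn}
Fix $N\ge2$. A \emph{block} is a matrix with $N+1$ columns, labeled $1,\dots,N,\infty$.
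A \emph{placement} is a sequence of real numbers $x_1<\dots<x_N$, together with $x_\infty=\infty$.
A \emph{drawing} of a block over this placement is a choice of a line $f_i$ for each row $i$ such that the matrix $(f_i(x_t))$ has the same column orders as the block.
\end{defn}

Adding one line to all the lines of a drawing gives another drawing.
We can therefore move the drawings of different blocks far apart, so that they interact only through the placement.

\begin{defn}
For $t=1,\dots,N$, let $T_t$ be the two-row block whose first row is zero and whose second row is $-1$ in the first $t$ columns and $1$ in the others.
The \emph{stack} of blocks $A_1,\dots,A_s$ is the matrix formed by the rows of $T_1,\dots,T_N,A_1,\dots,A_s$, after adding a constant to each block so that its entries exceed all entries of the earlier blocks.
\end{defn}

A stack of generic blocks is generic.

\begin{lem}\label{lem:stack}
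The stack $A$ of $A_1,\dots,A_s$ has monotone rank at least two. Equality holds if and only if there is a placement over which all of $A_1,\dots,A_s$ have drawings.
\end{lem}

\begin{proof}
Suppose that $B$ has rank at most two and the same column orders as $A$.
We may multiply the columns of $B$ by positive numbers.
A suitable difference of two rows from different blocks is positive in every column, so we may assume that the row space contains the all-ones vector $\one$.
The rows belonging to $T_t$ have a difference $v_t$ which is negative in the first $t$ columns and positive in the others.
Since $v:=v_N$ is not constant, $B$ has rank exactly two, and $\one,v$ is a basis of its row space.

Write $v_t=\lambda_t v+\mu_t\one$. Comparing the first and last columns gives $\lambda_t>0$. Comparing column $t$ with the next column, for each $t$, then gives
\[v(1)<\dots<v(N)<v(\infty).\]
Thus the numbers $x_t=1/(v(\infty)-v(t))$, for $t\le N$, are positive and increasing.
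Multiply column $t$ by $x_t$ for each $t\le N$.
The basis vectors $v(\infty)\one-v$ and $\one$ become $(1,\dots,1,0)$ and $(x_1,\dots,x_N,1)$, which list the values of the lines $1$ and $x$.
Every row now lists the values of a line, so every block has a drawing over this placement.

Conversely, suppose that $A_1,\dots,A_s$ have drawings over one placement.
Draw $T_t$ with the lines $0$ and $x-\theta$, where $\theta$ is slightly larger than $x_t$.
The line $w(x)=x-x_1+1$ is positive at every column, including $\infty$.
For large $M$, adding $rMw$ to the lines of the $r$th block of the stack gives a drawing of $A$.
Its matrix of values has rank at most two, because lines form a two-dimensional vector space.
\end{proof}

\section{Four-row matrices and interval lengths}\label{sec:blocks}

Each block in this section has four rows, named $z,u,f,g$.
We specify it by giving the order of the rows in each column $t$, and we fill that column with $1,2,3,4$ accordingly.
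Once a placement is given, we use the same letter for a column and its position, and for a row and its line.

Figure \ref{fig:blocks} shows the idea.
The lines $z$ and $u$ bound a strip, and the slope of a line crossing this strip is inversely proportional to the length of the interval it needs to cross.

\begin{figure}[ht]
\begin{tikzpicture}[scale=1.05]
\node at (-0.2,2.3) {(a)};
\foreach \p/\n in {0.6/a,1.4/b,3.2/c,4.4/d}{
 \draw[dotted] (\p,-0.6)--(\p,2.1); \node at (\p,-0.9) {$\n\mathstrut$};}
\draw (0,0)--(5.4,0) node[right] {$z$};
\draw (0,1)--(5.4,1) node[right] {$u$};
\draw[thick] (0,-0.5)--(2.76,1.8) node[above] {$f$};
\draw[thick] (2.6,-0.5)--(5.36,1.8) node[above] {$g$};
\begin{scope}[xshift=7.3cm]
\node at (-0.2,2.3) {(b)};
\foreach \p/\n in {0.6/a,1.6/b,2.5/c,3.1/d,4.3/e}{
 \draw[dotted] (\p,-0.6)--(\p,2.1); \node at (\p,-0.9) {$\n\mathstrut$};}
\draw (0,0)--(5.2,0) node[right] {$z$};
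\draw (0,1)--(5.2,1) node[right] {$u$};
\draw[thick] (0.1,-0.5)--(2.9,2.3) node[right] {$f$};
\draw[thick] (4.9,-0.5)--(1.54,2.3) node[left] {$g$};
\end{scope}
\end{tikzpicture}
\caption{\label{fig:blocks}The two configurations, before a small perturbation breaks their ties. (a) Comparing $b-a$ with $d-c$. (b) Comparing $(b-a)(d-c)$ with $(c-b)(e-d)$.}
\end{figure}

\subsection{Comparing lengths}

\begin{defn}
Let $a<b<c<d$ be finite columns, with $a$ and $b$ consecutive. The \emph{comparison blocks} $C_<$ and $C_>$ on these columns have the following orders.
\[
\begin{array}{ccc}
\toprule
\text{order of the rows}&\quad\text{columns of }C_<\quad&\text{columns of }C_>\\
\midrule
g<f<z<u& t<a& t\le a\\
g<z<f<u& t=a,b& \text{none}\\
g<z<u<f& b<t\le c& b\le t<c\\
z<g<u<f& c<t<d& c\le t\le d\\
z<u<g<f& d\le t\le\infty& d<t<\infty\\
u<z<f<g& \text{none}& t=\infty\\
\bottomrule
\end{array}
\]
\end{defn}

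\begin{lem}\label{lem:compare}
Fix a placement.
\begin{enumerate}[(a)]
\item If $C_<$ has a drawing, then $b-a<d-c$. If $C_>$ has a drawing, then $b-a>d-c$.
\item Both converses hold if the distance from $b$ to the next column exceeds $d-c$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Subtracting $z$ from all four lines, we may assume $z=0$. In both blocks $f(\infty)>0$. For $C_<$, the table gives
\[
f(a)>0,\quad f(b)<u(b),\quad u(\infty)>0,\quad g(c)<0,\quad g(d)>u(d),\quad g(\infty)<f(\infty).
\]
Hence
\begin{equation}\label{eq:compare}
(b-a)f(\infty)=f(b)-f(a)<u(b)<u(d)<g(d)-g(c)<(d-c)f(\infty),
\end{equation}
and $b-a<d-c$. For $C_>$, all six inequalities are reversed, and so are those in \eqref{eq:compare}.

(b) For a real parameter $\eta$, let $z=0$ and $u=1+\eta x$, and define $g$ and then $f$ by
\[
g(c)=-\eta,\qquad g(d)=u(d)+\eta,\qquad f(a)=\eta,\qquad f(\infty)=g(\infty)+\eta.
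\]
These lines depend continuously on $\eta$. Put $L=d-c$. At $\eta=0$ they are
\[z=0,\qquad u=1,\qquad f=(x-a)/L,\qquad g=(x-c)/L.\]
By hypothesis, $a+L$ lies between $b$ and the next column if $b-a<L$. It lies between $a$ and $b$ if $b-a>L$.
The four lines cross only at $a<a+L<c<d$, and from left to right they pass through the first five orders of the table.
So they have the orders of $C_<$ in the first case and of $C_>$ in the second, except for five ties:
\[f(a)=0,\quad g(c)=0,\quad g(d)=u(d),\quad u(\infty)=0,\quad f(\infty)=g(\infty).\]
A small $\eta$ preserves all strict inequalities. By construction, it breaks the ties as $C_<$ requires if $\eta>0$, and as $C_>$ requires if $\eta<0$.
\end{proof}

\subsection{Comparing products}

\begin{defn}
Let $a<b<c<d<e$ be consecutive finite columns. The \emph{product block} on these columns has the following orders.
\[
\begin{array}{cc}
\toprule
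\text{order of the rows}&\quad\text{columns}\quad\\
\midrule
f<z<u<g& t<a\\
z<f<u<g& t=a,b\\
z<u<g<f& t=c,d\\
g<z<u<f& e\le t\le\infty\\
\bottomrule
\end{array}
\]
\end{defn}

\begin{lem}\label{lem:product}
Fix a placement, and let $\alpha=b-a$, $\beta=c-b$, $\gamma=d-c$, $\delta=e-d$. The product block has a drawing if and only if $\alpha\gamma<\beta\delta$.
\end{lem}

\begin{proof}
Take a drawing with $z=0$. The table gives $u(b)>0$ and
\[
f(a)>0,\quad f(b)<u(b),\quad u(\infty)>0,\quad g(e)<0,\quad g(d)>u(d),\quad g(c)<f(c).
\]
Since $f$ and $g$ are affine,
\begin{equation}\label{eq:product}
\begin{aligned}
f(c)&=(1+\beta/\alpha)f(b)-(\beta/\alpha)f(a)<(1+\beta/\alpha)u(b),\\
g(c)&=(1+\gamma/\delta)g(d)-(\gamma/\delta)g(e)>(1+\gamma/\delta)u(d)>(1+\gamma/\delta)u(b).
\end{aligned}
\end{equation}
Thus $\gamma/\delta<\beta/\alpha$.

Conversely, suppose $\gamma/\delta<\beta/\alpha$. Let $z=0$ and $u=1+\eta x$, and define $f$ and $g$ by
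\[f(a)=\eta,\qquad f(b)=u(b)-\eta,\qquad g(d)=u(d)+\eta,\qquad g(e)=-\eta.\]
At $\eta=0$ we have $f=(x-a)/\alpha$ and $g=(e-x)/\delta$.
These two lines cross between $b$ and $c$, because $f(b)=1<g(b)$ and $f(c)=1+\beta/\alpha>1+\gamma/\delta=g(c)$.
The other crossings are at $a,b,d,e$.
So the lines have the required orders, except for five ties:
\[f(a)=0,\quad f(b)=u(b),\quad g(d)=u(d),\quad g(e)=0,\quad u(\infty)=0.\]
A small $\eta>0$ breaks these as required and preserves all strict inequalities.
\end{proof}

\begin{ex}
For $N=5$, the product block, with rows $z,u,f,g$, is
\[
\begin{pmatrix}
1&1&1&1&2&2\\
3&3&2&2&3&3\\
2&2&4&4&4&4\\
4&4&3&3&1&1
\end{pmatrix}.
\]
It has a drawing over the placement $(0,1,3,4,6)$, but none over $(0,1,2,3,4)$.
\end{ex}

\section{Computational complexity of monotone rank two}\label{sec:complexity}

We first rewrite polynomial inequalities using only the comparisons of Section \ref{sec:blocks}, and then build the matrix.

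\subsection{Strict inequalities}

A decision problem belongs to $\exists\R$ if it reduces in polynomial time to deciding whether a Boolean combination of polynomial equations and inequalities with integer coefficients has a real solution. This class contains NP. Our starting point is one of its standard complete problems.

\begin{thm*}[{\cite{ss}; see \cite[Proposition 3.5]{matousek}}]
Given integer polynomials $p_1,\dots,p_r$ in variables $X_1,\dots,X_n$, written as sums of monomials, it is $\exists\R$-complete to decide whether $p_1>0,\dots,p_r>0$ has a real solution.
\end{thm*}

\begin{defn}
A \emph{basic system} is a list of constraints on positive real variables, each of one of the forms
\[y_i+y_j<y_k,\qquad y_i+y_j>y_k,\qquad y_iy_j<y_ky_l.\]
The indices in a constraint need not be distinct.
\end{defn}

\begin{lem}\label{lem:basic}
Deciding whether a basic system has a solution is $\exists\R$-hard.
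\end{lem}

\begin{proof}
Start with a system $p_1>0,\dots,p_r>0$. Each $p_i$ is computed from the variables and the constant $1$ by a sequence of polynomially many additions, subtractions, and multiplications.
Write each variable as a difference of two positive variables, write $1=(1+1)-1$, and keep every intermediate result as a formal difference. Negation swaps the two terms, addition is termwise, and
\[(Q-P)(Q'-P')=(QQ'+PP')-(QP'+PQ').\]
Each inequality now reads $P<Q$, where $P$ and $Q$ are computed from the positive variables and $1$ by polynomially many additions and multiplications.
Give each side of each inequality its own copy of its computation.

Introduce a new positive variable for the result of every step, and use it in place of that result in later steps.
In the computation of $P$, require the new variable to be \emph{greater} than the sum or product of its two inputs.
In the computation of $Q$, require it to be \emph{smaller}.
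Finally, require $y_P<y_Q$ for the two outputs.

Sums and products of positive numbers increase with their arguments, so these constraints imply $P\le y_P<y_Q\le Q$.
Conversely, suppose $P<Q$. Set each new variable to $1+\varepsilon$ times the sum or product of its inputs on the side of $P$, and to $1-\varepsilon$ times it on the side of $Q$.
As $\varepsilon\to0$, the outputs tend to $P$ and $Q$, so all constraints hold for small $\varepsilon>0$.

To reach the stated forms, multiply by $1$ where needed so that every constraint other than a sum has two factors on each side. Then replace the constant $1$ everywhere by a new positive variable $y_0$.
The constraints are now homogeneous, so any solution can be rescaled to have $y_0=1$.
\end{proof}

\subsection{From basic systems to matrices}

\setcounter{ithm}{0}
\begin{ithm}
Deciding whether a rational matrix has monotone rank two is $\exists\R$-complete, and in particular NP-hard. This remains true for generic integer matrices.
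\end{ithm}

\begin{proof}
We first check membership in $\exists\R$. By Observation \ref{obs:orders}, $\mrank(A)\le2$ if and only if there are vectors $q_i,h_j\in\R^2$ such that $(q_i\cdot h_j)$ has the same column orders as $A$. This is an existential sentence of polynomial size.
Also, $\mrank(A)\le1$ if and only if all nonconstant columns order the rows in the same way, ties included, up to reversal. This case can be excluded in polynomial time.

For hardness, take a basic system. We arrange the finite columns in disjoint groups of consecutive columns.
First comes a group of two columns for each variable. The distance between them will be the value of that variable, and we denote it by the same symbol $y_i$.
Then comes one group for each constraint, with blocks as follows.
\begin{itemize}
\item For $y_i+y_j<y_k$, take three columns, with successive gaps $\alpha,\beta$. Use the comparison blocks for
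\[y_i<\alpha,\qquad y_j<\beta,\qquad y_k>\alpha+\beta.\]
\item For $y_i+y_j>y_k$, do the same with all three inequalities reversed.
\item For $y_iy_j<y_ky_l$, take five columns, with successive gaps $\alpha,\beta,\gamma,\delta$. Use the product block for $\alpha\gamma<\beta\delta$, and the comparison blocks for
\[y_i<\alpha,\qquad y_j<\gamma,\qquad y_k>\beta,\qquad y_l>\delta.\]
\end{itemize}
In each comparison block, $a,b$ are the two columns of the variable, and $c,d$ are the ends of the indicated interval in the group of the constraint.
Let $A$ be the stack of all these blocks, formed by adding $6r$ to the $r$th block.
It is a generic integer matrix, and it is computable in polynomial time.

Suppose $\mrank(A)=2$. By Lemma \ref{lem:stack}, all blocks have drawings over one placement.
By Lemmas \ref{lem:compare}(a) and \ref{lem:product}, all the listed inequalities hold there.
They give $y_i+y_j<\alpha+\beta<y_k$ in the first case, the reverse in the second, and $y_iy_j<\alpha\gamma<\beta\delta<y_ky_l$ in the third.
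So the positive numbers $y_i$ solve the basic system.

Conversely, take a solution, and use its values as the gaps in the groups of the variables.
For each constraint, choose each of $\alpha,\beta$ (and $\gamma,\delta$, if present) close to the variable it is compared with, on the required side.
Because the constraint is strict, the remaining inequality, involving $\alpha+\beta$ or $\alpha\gamma$, also holds.
Place the groups in their prescribed order, leaving between successive groups a distance greater than the length of every group.
By Lemmas \ref{lem:compare}(b) and \ref{lem:product}, every block has a drawing over this placement.
Lemma \ref{lem:stack} gives $\mrank(A)=2$, and Lemma \ref{lem:basic} completes the proof.
\end{proof}

\subsection{Matrices with ties}\label{sec:ties}

For generic $A$, the condition $\mrank(A)\le 2$ is itself a system of strict inequalities. Any proof of hardness for generic matrices therefore also proves the cited theorem on strict inequalities.
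If ties are allowed, we can bypass that theorem and start from polynomial equations, whose $\exists\R$-completeness is an elementary rewriting of the definition \cite[Proposition 3.2]{matousek}.

To do so, follow the proof of Lemma \ref{lem:basic} with equalities and $\varepsilon=0$. This gives constraints $y_i+y_j=y_k$ and $y_iy_j=y_ky_l$ on positive variables.
As blocks, use the column orders of the lines with $\eta=0$ in Section \ref{sec:blocks}, over a placement with $b-a=d-c$ or $\alpha\gamma=\beta\delta$, respectively.
Each pair of lines is then tied at one of the named columns or at $\infty$, so these orders are the same for all such placements.
Conversely, in any drawing of these blocks, the six inequalities preceding \eqref{eq:compare} or \eqref{eq:product} become equalities, and the same computations give $b-a=d-c$ or $\alpha\gamma=\beta\delta$.
Lemma \ref{lem:stack} does not assume genericity, so the reduction goes through with equalities throughout.

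\section{Conclusion and Open Questions}\label{sec:conclusion}

Monotone rank two is hard because four rows can impose an arithmetic inequality on the positions of the columns, and any number of these inequalities can be imposed together by stacking.
The proof is short partly because a matrix prescribes the order of the lines only at the columns we choose.
An allowable sequence prescribes the order of all crossings, so we have not reproved the theorem of Hoffmann and Merckx.

\begin{question}
Can the encoding by interval lengths also give a short proof that realizability of simple allowable sequences is $\exists\R$-hard?
\end{question}

\end{document}
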